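# Sharp Last-Iterate Rates for Joint Entropic Mirror-Prox in Robust Nash Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Nash learning from human feedback seeks the policy with the best worst-case KL-regularized win rate over a set of plausible preferences. Exact Joint Entropic Mirror-Prox (EJMP) solves this problem at rate $1/T$, up to a logarithm, but that guarantee concerns the average of all iterates. We determine the worst-case rate of the last iterate. Assume exact updates, a constant step $\eta\le1$, and regularization $\tau\le1$. Let $H=\log K$ for $K$ preference scenarios, and $H=d(1+\log^+(\eta T/d))$ for a $d$-dimensional compact convex set with affine kernels. Once $\eta\tau T$ exceeds a constant multiple of $H$, the last iterate has saddle gap $O(\sqrt{H/(\eta\tau T)})$, with a constant depending only on the reference policy. For each such horizon, and each $K\ge5$ or $d\ge10$, we construct an eight-response instance whose policy error matches this bound up to an absolute constant. We also construct a single planar ambiguity set on which the error is $\Omega(1/\sqrt T)$ infinitely often. Thus the $1/T$ guarantee does not extend to the last iterate of this algorithm, but its square root does.

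## 1 Introduction

Nash learning from human feedback (NLHF) aligns a policy by solving a KL-regularized game whose payoff is a pairwise preference probability (Munos et al., 2024). Its algorithms are usually judged by their last iterate. One reason is practical: an average of language-model policies is a mixture of checkpoints, which is costly to store and serve. For a single known preference kernel, extragradient methods converge linearly in the last iterate (Cen et al., 2021; Zhou et al., 2025; Tiapkin et al., 2025).

When the kernel is uncertain, the adversary also chooses a preference scenario. Anonymous (2027) lift this adversary to a joint law over scenarios and responses, and solve the resulting convex–concave game by EJMP. For the *averaged* iterate, they prove rate $O(\log K/T)$ with $K$ scenarios and $O(d\log T/T)$ with a $d$-dimensional convex ambiguity set. They also observe that the lifted game leaves the scenario weights unregularized, so the proofs of linear convergence do not apply.

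This leaves a wide range of possibilities for the last iterate. The regularization of the two policies might still force fast convergence. Alternatively, the scenario weights might behave like optimistic multiplicative weights in unregularized games, which has no uniform last-iterate rate at all (Cai et al., 2024). We show that neither happens. All of our results concern EJMP with exact updates and constants $\eta,\tau\in(0,1]$.

**A uniform last-iterate guarantee.** Let $R$ be the logarithm of the inverse of the smallest reference probability, and let $E_T=(3R+H)/(\eta T)$, which is the order of the averaged guarantee. The last policy is within KL divergence $2E_T/\tau$ of the robust optimum, and the last pair has saddle gap at most $E_T+4\sqrt{E_T/\tau}$ (Theorem 3.2). No condition number appears, and the optimal adversary need not be unique. The proof compares the adversary with its own past and the leader with its own future, using weights that make these comparisons cancel.

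**Matching lower bounds.** Suppose $H\le c\eta\tau T$ for a small absolute constant $c$. For every $K\ge5$, and for every $d\ge10$, we give an instance with eight responses and uniform reference whose last policy has error $\Omega(\sqrt{H/(\eta\tau T)})$ (Theorem 4.2). The dependence on $T$, $\tau$, $\eta$, and $K$ or $d$ is therefore sharp, including the logarithm in the continuous case. Averaging the last $cT$ policies does not help.

**A fixed slow instance.** The preceding instances depend on the horizon. For each $\tau$, we also give one planar convex ambiguity set, with four responses, on which the error is $\Omega(1/\sqrt T)$ for infinitely many $T$ (Theorem 5.1). For continuous uncertainty, instance-dependent constants therefore cannot improve the exponent.

### 1.1 Related Work

**Robust Nash alignment.** Gupta et al. (2025) optimize a surrogate of a pessimistic Nash objective. Ahmed et al. (2026) prove an averaged $O(1/\sqrt T)$ rate for a Lagrangian proxy. The closest work is Anonymous (2027), who build on composite Mirror-Prox (He et al., 2015). We use their reformulation, their proximal identity, and their localization argument, which follows Krichene et al. (2015). Chizat (2021) shows that localization logarithms can be necessary for entropic minimization over measures.

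**Last iterates in games.** Euclidean extragradient has last-iterate rate $\Theta(1/\sqrt T)$ on smooth monotone problems (Golowich et al., 2020; Gorbunov et al., 2022; Cai et al., 2022). Those upper bounds track a Euclidean residual and do not cover entropic updates. For unregularized entropic updates, Wei et al. (2021) obtain instance-dependent rates when the equilibrium is unique. Cai et al. (2024) trace the absence of uniform rates to the failure to forget old losses. Our lower bounds use their mechanism in a game where only the scenario weights fail to forget. To our knowledge, no uniform last-iterate rate was known for constant-step entropic Mirror-Prox with such an unregularized block.

**Last iterates in minimization.** Using earlier iterates as comparators is an idea we take from Shamir and Zhang (2013), and increasing weights on these comparisons appear in Zamani and Glineur (2023). In a game, such comparisons leave cross terms of unknown sign. The new step is to cancel them against the regularized player's comparisons with later iterates.

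## 2 Preliminaries

**The robust game.** Fix $m$ responses, a full-support reference $r\in\Delta_m$, and $R=\log(1/\min_jr_j)$. A scenario $p\in\mathcal U$ specifies a kernel $A(p)\in[0,1]^{m\times m}$ with $A_{ij}+A_{ji}=1$. Define
$$J(\pi,\nu;A)=\pi^\top A\nu-\tau\mathrm{KL}(\pi\|r)+\tau\mathrm{KL}(\nu\|r),\qquad g(\pi)=\min_{p,\nu}J(\pi,\nu;A(p)).$$
Let $\pi^\star$ maximize $g$, with value $V^\star$.

A joint law $Q$ on $\mathcal U\times[m]$ has a scenario marginal $\alpha$ and conditional policies $\nu(p)$. Put
$$s(Q)=\int A(p)\nu(p)\,d\alpha,\qquad \Psi(Q)=\int\mathrm{KL}(\nu(p)\|r)\,d\alpha,$$
$$L(\pi,Q)=\pi^\top s(Q)-\tau\mathrm{KL}(\pi\|r)+\tau\Psi(Q).$$
The payoff $L$ is concave in $\pi$ and convex in $Q$, and $\min_QL(\pi,Q)=g(\pi)$ (Anonymous, 2027, Theorem 3.1). Write $h(Q)=\max_\pi L(\pi,Q)$. Then
$$\mathrm{Gap}(\pi,Q):=h(Q)-g(\pi)\ge V^\star-g(\pi).$$

**The algorithm.** Throughout, $\eta,\tau\in(0,1]$ and $a=1+\eta\tau$. Given a center $z=(\pi,Q)$ and an evaluation point $z'=(\pi',Q')$, the map $\mathrm{Prox}(z;z')$ returns
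$$\pi_i^+\propto\pi_i^{1/a}r_i^{\eta\tau/a}e^{\eta s_i(Q')/a},\qquad 
\nu_j^+(p)=\frac{\nu_j(p)^{1/a}r_j^{\eta\tau/a}e^{-\eta[A(p)^\top\pi']_j/a}}{Z(p)},\qquad d\alpha^+\propto Z^a\,d\alpha, \tag{1}$$
where $Z(p)$ normalizes $\nu^+(p)$. Let $\lambda$ be the uniform law on $\mathcal U$. EJMP starts from $z_0=(r,\lambda\otimes r)$ and sets
$$\tilde z_t=\mathrm{Prox}(z_t;z_t),\qquad z_{t+1}=\mathrm{Prox}(z_t;\tilde z_t).$$
Its usual output is the average of the predictors $\tilde z_t=(\tilde\pi_t,\tilde Q_t)$. We study the last iterate $z_T=(\pi_T,Q_T)$.

**Uncertainty models.** In the *finite model*, $|\mathcal U|=K\ge2$. In the *continuous model*, $\mathcal U$ is compact and convex of dimension $d\ge1$, and $A$ is affine. With $\log^+=\max\{\log,0\}$, set
$$H_T=\begin{cases}\log K&\text{(finite)},\\ d\,\big(1+\log^+(\eta T/d)\big)&\text{(continuous)},\end{cases}\qquad E_T=\frac{3R+H_T}{\eta T}.$$

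## 3 A Uniform Guarantee for the Last Iterate

**The obstacle.** The standard Mirror-Prox estimate bounds $\sum_{t\le T}\mathrm{KL}(\pi^\star\|\pi_t)$, so most policies are close to $\pi^\star$. It does not exclude a large excursion at time $T$. The next proposition does.

**Proposition 3.1 (Past–future comparison).** *In either model, for every $T\ge1$, there is a convex combination $\hat Q_T$ of $\tilde Q_0,\dots,\tilde Q_{T-1}$ such that every $\pi\in\Delta_m$ satisfies*
$$L(\pi,\hat Q_T)-V^\star+\frac\tau2\Big[\mathrm{KL}(\pi\|\pi_T)+\mathrm{KL}(\hat Q_T\|Q_T)\Big]\le E_T. \tag{2}$$

For each pair of rounds $t\le k$, the proof uses $\tilde Q_t$ as the adversary's comparator in round $k$, and $\tilde\pi_k$ as the leader's comparator in round $t$. Both comparisons involve $L(\tilde\pi_k,\tilde Q_t)$, with opposite signs. Their weights increase toward time $T$. The leader's regularizer pays for this increase as long as it is at most a factor $a$ per round.

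**Theorem 3.2 (Last-iterate convergence).** *In either model, EJMP with exact updates and $\eta,\tau\in(0,1]$ satisfies, for every $T\ge1$,*
$$\mathrm{KL}(\pi^\star\|\pi_T)\le\frac{2E_T}{\tau},\qquad \mathrm{Gap}(\pi_T,Q_T)\le E_T+4\sqrt{\frac{E_T}{\tau}}.$$

**Remark 1 (One regularized player suffices).** The proof does not use reciprocity. Taking kernels with identical columns, it covers every matrix game with entries in $[0,1]$ in which only one player has a KL penalty. This includes the worst-group reward objective of Chakraborty et al. (2024) with rewards in $[0,1]$.

## 4 Matching Lower Bounds for Finite and Continuous Uncertainty

### 4.1 A family with scalar dynamics

Let the responses be sign vectors $y=(y_0,\dots,y_q)$, and let $r$ be uniform. Each scenario has a parameter $\theta\in\mathbb R^{q+1}$ with $\|\theta\|_1\le1/4$, and its kernel is
$$A_\theta(y,y')=\tfrac12+\theta\cdot(y-y').$$
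These kernels are reciprocal, affine in $\theta$, and free of preference cycles. Define
$$\psi(w)=\tau\log\cosh(w/\tau),\qquad G(\theta)=\sum_{l=0}^q\psi(\theta_l).$$
The function $\psi$ is even, convex and $1$-Lipschitz, and $\log\cosh w\le\psi(w)\le w^2/(2\tau)$. The Gibbs variational formula gives
$$\min_\nu J(\pi,\nu;A_\theta)=\tfrac12+\theta\cdot\mathbb E_\pi y-G(\theta)-\tau\mathrm{KL}(\pi\|r). \tag{3}$$

**Lemma 4.1 (Scalar reduction).** *Suppose the law of $\theta$ under $\lambda$ is invariant under jointly negating $\theta_1,\dots,\theta_q$. There are even, $\eta t$-Lipschitz functions $\Lambda_t$ on $[-\frac14,\frac14]$ with*
$$0\le\eta t\,\psi-\Lambda_t\le\log2,\qquad \Lambda_{t+1}-\Lambda_t\to\eta\psi\ \text{ uniformly}, \tag{4}$$
*for which the following holds. Let $\Gamma_{t,X}$ have $\lambda$-density proportional to $\exp(\sum_l\Lambda_t(\theta_l)-\theta_0X)$, and let $M_t(X)$ be the mean of $\theta_0$ under $\Gamma_{t,X}$. Then $\pi_t(y)\propto e^{\varphi_ty_0}$ and $\tilde\pi_t(y)\propto e^{\tilde\varphi_ty_0}$, where $\varphi_0=X_0=0$ and*
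$$\tilde\varphi_t=\frac{\varphi_t+\eta M_t(X_t)}a,\qquad \varphi_{t+1}=\frac{\varphi_t+\eta M_{t+1}(X_t+\eta x_t)}a,\qquad X_{t+1}=X_t+\eta\tilde x_t. \tag{5}$$
*Here $x_t=\tanh\varphi_t$ and $\tilde x_t=\tanh\tilde\varphi_t$. The scenario marginals of $Q_t$ and $\tilde Q_t$ are $\Gamma_{t,X_t}$ and $\Gamma_{t+1,X_t+\eta x_t}$.*

We call $M_t$ the *force*. It is nonincreasing in $X$, since its derivative is minus a variance. The leader moves only the mean $x_t$ of the bit $y_0$. The other bits serve to set each scenario's value through $G$.

### 4.2 A dormant scenario

The adversary responds to the cumulative quantity $X_t$, whereas the robust value depends on the current $x_t$. We exploit this with three kinds of scenario. *Neutral* scenarios exert no force and start with a large share of the weight. *Pushing* scenarios are slightly worse for the leader and slowly take over, moving $x_t$ up to about $\delta$. A *dormant* scenario becomes the worst one when $x_t$ crosses a threshold just below $\delta$, and its value then falls at a constant slope.

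Before the crossing, the dormant scenario loses so much weight that it cannot recover by time $T$. The final error is therefore of order $\delta$. The takeover needs only a payoff advantage of order $\tau\delta^2$, so it can be spread over about $H_T/(\eta\tau\delta^2)$ rounds.

**Theorem 4.2 (Sharpness).** *There is an absolute constant $c>0$ with the following property. Take the finite model with any $K\ge5$, or the continuous model with any $d\ge10$. Let $\eta,\tau\in(0,1]$, and let $T$ satisfy $H_T\le c\eta\tau T$. Then there is an instance with $m=8$ and uniform reference such that*
$$V^\star-g(\pi)\ge c\sqrt{\frac{H_T}{\eta\tau T}}$$
*for every convex combination $\pi$ of the EJMP policies $\pi_t$ with $(1-c)T\le t\le T$. Moreover, $\mathrm{KL}(\pi^\star\|\pi_T)\ge c^2H_T/(2\eta\tau T)$.*

Since $R=\log8$, both bounds of Theorem 3.2 are attained up to absolute constants.

**Remark 2 (The ambiguity sets).** The finite instance repeats some kernels. They can be made distinct by a small perturbation, because $g$ and the first $T$ iterates depend continuously on the kernels. The continuous instance is the simplex of mixture weights over $d+1$ evaluators, again with repeats. Thus $d$ is the dimension of the parameter set, as in the averaged guarantee. The logarithm arises because a neutral face of this simplex has more volume near it than a pushing vertex does.

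## 5 Slow Convergence on a Fixed Ambiguity Set

Theorem 4.2 leaves open whether each fixed instance eventually converges quickly. In the continuous model, this fails already in the plane.

**Theorem 5.1 (A fixed slow instance).** *For each $\tau\in(0,1]$, there is an instance of the continuous model with $d=2$, $m=4$ and uniform reference such that, for every constant step $\eta\in(0,1]$, EJMP satisfies*
$$\limsup_{T\to\infty}\sqrt T\,\big(V^\star-g(\pi_T)\big)>0.$$

The boundary of the set has infinitely many corners, accumulating at a worst scenario from alternating sides. As the adversary concentrates, it resolves these corners one at a time. The force changes sign at each scale, and the same dormant scenario is repeatedly suppressed and then violated.

## 6 Conclusion

With constant steps and a fixed reference, the last iterate of EJMP converges at rate $\sqrt{H_T/(\eta\tau T)}$ once that quantity is small, and eight responses suffice to attain this rate. The policy regularizer secures uniform convergence, while the unregularized scenario weights make it quadratically slower than for the average. Our lower bounds are specific to this algorithm. They do not apply to methods that rebalance the two players' steps over time, such as that of Chambolle and Pock (2016). We have not determined the optimal dependence on $R$, or whether one fixed instance can attain the extra factor $\sqrt{\log T}$.

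## A Proofs of the Main Results

### A.1 Proof of Proposition 3.1: past–future comparison

**Weights.** Let $b=2/(\eta\tau)\ge2$ and $T'=T+b$. Define
$$w_t=\frac{T'}{T'-t}\quad(0\le t\le T),\qquad \mu_t=w_{t+1}-w_t=\frac{T'}{(T'-t)(T'-t-1)}\quad(0\le t<T).$$
Then $\sum_{t<T}\mu_t=T/b$, and
$$w_{t+1}=1+\sum_{k\le t}\mu_k=b\mu_t+(T-t)\mu_t. \tag{6}$$
For $t\le T-2$ we also have
$$\frac{\mu_{t+1}}{\mu_t}=1+\frac2{T'-t-2}\le1+\frac2b=a. \tag{7}$$
Set $\hat Q_T=(b/T)\sum_{t<T}\mu_t\tilde Q_t$ and $\bar\pi=T^{-1}\sum_{t<T}\tilde\pi_t$. Fix $\pi$, and a joint law $Y$ with $\mathrm{KL}(Y\|Q_0)<\infty$.

**Cancellation.** In the one-step estimate of Lemma B.1, no term involves both comparators. We may therefore average it over any distribution for each of them. In round $t$, use these weights:

- For the leader, put weight $b\mu_t$ on $\pi$, and weight $\mu_t$ on each of $\tilde\pi_t,\dots,\tilde\pi_{T-1}$.
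- For the adversary, put weight $1$ on $Y$, and weight $\mu_k$ on $\tilde Q_k$ for each $k\le t$.

Both totals equal $w_{t+1}$ by (6). All divergences are finite, because each iterate has a bounded log-density with respect to $z_0$.

Sum over $t$. The leader's comparisons with later iterates contribute $\eta\sum_{t\le k}\mu_tL(\tilde\pi_k,\tilde Q_t)$ to the left side. The adversary's comparisons with earlier iterates contribute $-\eta\sum_{k\le t}\mu_kL(\tilde\pi_t,\tilde Q_k)$. These double sums cancel. By convexity and concavity, what remains satisfies
$$\eta\sum_{t<T}\big[b\mu_tL(\pi,\tilde Q_t)-L(\tilde\pi_t,Y)\big]\ge\eta T\big[L(\pi,\hat Q_T)-L(\bar\pi,Y)\big].$$

**Leader divergences.** By (7), every $\pi'$ and $k<T$ satisfy
$$\sum_{t\le k}\mu_t\big[\mathrm{KL}(\pi'\|\pi_t)-a\mathrm{KL}(\pi'\|\pi_{t+1})\big]\le\mu_0R-a\mu_k\mathrm{KL}(\pi'\|\pi_{k+1}).$$
Apply this to each $\pi'=\tilde\pi_k$, and apply it with weight $b$ to $\pi'=\pi$ and $k=T-1$. We have $(T+b)\mu_0=T'/(T'-1)\le2$ and $ab\mu_{T-1}=aT'/(b+1)\ge T/b$. The leader's terms therefore total at most
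$$2R-(T/b)\,\mathrm{KL}(\pi\|\pi_T).$$

**Adversary divergences.** The terms for $Y$ telescope to at most $\mathrm{KL}(Y\|Q_0)$. Those for $\tilde Q_k$ telescope to
$$\mu_k\big[\mathrm{KL}(\tilde Q_k\|Q_k)-\mathrm{KL}(\tilde Q_k\|Q_T)\big].$$
The positive part is absorbed by the term $-\frac34w_{k+1}\mathrm{KL}(\tilde Q_k\|Q_k)$ from Lemma B.1, since $\mu_k/w_{k+1}=1/(T'-k)\le1/3$. By convexity, the negative parts total at most $-(T/b)\mathrm{KL}(\hat Q_T\|Q_T)$.

Dividing by $\eta T$ and using $1/(b\eta)=\tau/2$ gives
$$L(\pi,\hat Q_T)-L(\bar\pi,Y)+\frac\tau2\Big[\mathrm{KL}(\pi\|\pi_T)+\mathrm{KL}(\hat Q_T\|Q_T)\Big]\le\frac{2R+\mathrm{KL}(Y\|Q_0)}{\eta T}.$$

**Choice of $Y$.** Let $(p^\circ,\nu^\circ)$ attain $g(\bar\pi)$. In the finite model, take $Y=\delta_{p^\circ}\otimes\nu^\circ$. Then $L(\bar\pi,Y)\le V^\star$ and $\mathrm{KL}(Y\|Q_0)\le R+\log K$.

In the continuous model, let $\zeta=\min\{1,d/(\eta T)\}$. Take the uniform law on $(1-\zeta)p^\circ+\zeta\mathcal U$, with conditional policy $\nu^\circ$. Affinity gives $L(\bar\pi,Y)\le V^\star+\zeta$, and volume scaling gives $\mathrm{KL}(Y\|Q_0)\le R+d\log(1/\zeta)$. Both choices yield (2). ∎

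### A.2 Proof of Theorem 3.2: last-iterate convergence

Apply (2) first to $\pi^\star$, for which $L(\pi^\star,\hat Q_T)\ge V^\star$, and then to a best response to $\hat Q_T$. This gives
$$\mathrm{KL}(\pi^\star\|\pi_T)+\mathrm{KL}(\hat Q_T\|Q_T)\le2E_T/\tau,\qquad h(\hat Q_T)\le V^\star+E_T.$$

By (1), up to an additive constant, $\tau\log(\pi_{t+1}/r)$ is a convex combination of $\tau\log(\pi_t/r)$ and a vector in $[0,1]^m$. By induction, its oscillation (maximum minus minimum) is at most $1$. Hence the gradient of $L(\cdot,Q)$ at $\pi_T$ has oscillation at most $2$, for every $Q$. Concavity gives
$$V^\star-g(\pi_T)\le\|\pi^\star-\pi_T\|_1. \tag{8}$$

The same induction applies to $f(p,\cdot)=\tau\log(\nu_T(p)/r)$, where $\nu_T$ is the conditional policy of $Q_T$. Since $\nu_T(p)$ and $r$ are both probability vectors, it follows that $|f|\le1$. Moreover, $\tau\Psi(Q)\ge\int f\,dQ$ for every $Q$, with equality at $Q_T$. For every $\pi$, therefore,
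$$L(\pi,Q_T)-L(\pi,\hat Q_T)\le\int\big([A(p)^\top\pi]_j+f(p,j)\big)\,d(Q_T-\hat Q_T)\le\tfrac32\|Q_T-\hat Q_T\|_1.$$
Pinsker's inequality and Cauchy–Schwarz now give
$$\mathrm{Gap}(\pi_T,Q_T)\le E_T+\|\pi^\star-\pi_T\|_1+\tfrac32\|Q_T-\hat Q_T\|_1\le E_T+\sqrt{13E_T/\tau}.\qquad∎$$

### A.3 Proof of Lemma 4.1: scalar reduction

The leader's score is $(\mathbb E_Q\theta)\cdot y$ plus a constant. The cost of response $y'$ in scenario $\theta$ is $\frac12+\theta\cdot\mathbb E_{\pi'}y-\theta\cdot y'$. The conditional update in (1) thus does not depend on $\pi'$, and
$$\tilde\nu_t=\nu_{t+1}\propto e^{\rho_{t+1}\theta\cdot y'},\qquad \rho_{t+1}=\frac{\rho_t+\eta}a,\qquad \rho_t=\frac{1-a^{-t}}\tau.$$
Its normalizer satisfies
$$Z^a=e^{-\eta(1/2+\theta\cdot\mathbb E_{\pi'}y)}\prod_l\frac{\cosh^a(\rho_{t+1}\theta_l)}{\cosh(\rho_t\theta_l)}.$$
Define
$$\Lambda_t(w)=\log\cosh(\rho_tw)+\eta\tau\sum_{k=1}^t\log\cosh(\rho_kw).$$
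By induction, the scenario marginals keep the assumed symmetry, so the leader's bits $y_1,\dots,y_q$ stay uniform. The stated marginals and (5) follow from (1).

Telescoping $a\rho_k-\rho_{k-1}=\eta$ gives
$$\rho_t+\eta\tau\sum_{k=1}^t\rho_k=\eta t, \tag{9}$$
which proves the Lipschitz bound. Fix $w$ and let $f(\rho)=\log\cosh(\rho w)$. On $[0,1/\tau]$, this convex function lies below its chord and above its tangent at $1/\tau$:
$$\rho\big(\psi(w)+\tau\kappa\big)-\kappa\le f(\rho)\le\rho\,\psi(w).$$
Here $\kappa=\frac w\tau\tanh\frac w\tau-\log\cosh\frac w\tau\in[0,\log2]$. Summing with the weights in (9) gives $\eta t\psi-\kappa\le\Lambda_t\le\eta t\psi$. The limit in (4) follows from $\rho_t\to1/\tau$. ∎

### A.4 Proof of Theorem 4.2: sharpness

**Parameters.** Write $H=H_T\ge1$ and set
$$\delta=\sqrt{\frac H{\eta\tau T}},\qquad \sigma=\tau\delta,\qquad \gamma=\frac{\tau\delta^2}{\sqrt\beta},\qquad W=\frac1{10}.$$
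We first choose a small absolute constant $\beta$. We then choose $c$ so that $\delta\le\sqrt c$ is sufficiently small in terms of $\beta$. In this proof, constants in $O(\cdot)$ are absolute and independent of $\beta$. Note that $\gamma\eta T=H/\sqrt\beta$ and $\eta\tau T\ge\delta^{-2}$.

Let $G_0=2\psi(W)$. Define $W',\Theta>0$ by
$$2\psi(W')=G_0+\gamma,\qquad \psi(\Theta)+(1-\beta)\delta\Theta=G_0.$$
Since $\psi'(W)\ge\tanh W$, we have $0\le W'-W=O(\gamma)$. For small $\delta$, also $\Theta\in[W,2W]$.

**The instance.** In the continuous model, put $K=d+1$. Let $n=\lfloor(K-3)/2\rfloor$ and take these $K$ parameters in $\mathbb R^3$:

- *Neutral:* $n$ copies each of $(0,W,W)$ and $(0,-W,-W)$, and one copy of $0$ if $K$ is even.
- *Pushing:* $(\sigma,W',-W')$ and $(\sigma,-W',W')$.
- *Dormant:* $(-\Theta,0,0)$.

In the finite model these are the scenarios. In the continuous model, $\mathcal U=\Delta_K$ and $\theta(p)$ is their mixture with weights $p$. Lemma 4.1 applies in both cases. We identify finite scenarios with vertices of $\Delta_K$, and write $p_N,p_P,p_D$ for the total weights of the three kinds. Thus $\theta_0=\sigma p_P-\Theta p_D$.

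Averaging (3) over two opposite neutral scenarios bounds $V^\star$ from above. The convex function $G$ has maximum $G_P:=G_0+\gamma+\psi(\sigma)\le G_0+2\gamma$ on the instance. Hence
$$\tfrac12-G_0-2\gamma\le g(r)\le V^\star\le\tfrac12-G_0. \tag{10}$$

**Mixing different kinds lowers $G$.** We claim that, for an absolute $c_1>0$,
$$G(\theta(p))\le p_NG_0+p_PG_P+p_D\psi(\Theta)-c_1\min\{p_N,p_P\}-c_1p_D\mathbf 1\{p_D\le\tau/2\}. \tag{11}$$
One of $|\theta_1|,|\theta_2|$ is at most $p_NW+p_PW'$, and the other is at most $\max\{p_NW,p_PW'\}$. Convexity and $\psi(0)=0$ give
$$\psi(\theta_1)+\psi(\theta_2)\le2p_N\psi(W)+2p_P\psi(W')-\psi(W)\min\{p_N,p_P\}.$$
Also $\psi(\theta_0)\le p_P\psi(\sigma)+\psi(\Theta p_D)$. The last term is always at most $p_D\psi(\Theta)$. If $p_D\le\tau/2$, it is at most $\Theta^2p_D/4$, while $\psi(\Theta)\ge\Theta^2/3$. This proves (11).

**The early force is weak.** We show that
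$$M_t(0)\le\tfrac23\sigma\qquad\text{for }\beta T\le t\le10\beta T. \tag{12}$$
It suffices to prove $\mathbb Ep_P\le2/3$ under $\Gamma_{t,0}$.

In the finite model, the log-weight of a pushing scenario exceeds that of a nonzero neutral one by
$$\Lambda_t(\sigma)+2\Lambda_t(W')-2\Lambda_t(W)=O(\gamma\eta t)=O(\sqrt\beta\log K).$$
The odds of drawing a pushing scenario are thus at most $K^{O(\sqrt\beta)}/n$. Since $K\le6n$, this is at most $2$ for small $\beta$.

In the continuous model, $\eta T/d\ge\delta^{-2}$, so $v:=K/(\eta t)<1$. Under $\lambda$, the weight $p_N$ has the $\mathrm{Beta}(K-3,3)$ law, whose density is at most $K^3u^{K-4}$. On $\{p_P\ge\frac12\}$, (11) gives $G-G_0\le2\gamma-c_1p_N$. Therefore
$$\int_{p_P\ge1/2}e^{\eta t(G-G_0)}\,d\lambda\le e^{2\gamma\eta t}\,\frac{K^3(K-4)!}{(c_1\eta t)^{K-3}}\le e^{2\gamma\eta t+O(K)}v^{K-3}.$$
The weight outside the $n$ copies of $(0,W,W)$ is distributed as the $(K-n)$th smallest of $K-1$ independent uniform variables. It is at most $v$ with probability at least $v^{K-n}$, and on that event $G\ge G_0-O(v)$. By (4),
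$$\Gamma_{t,0}\big(p_P\ge\tfrac12\big)\le e^{20\sqrt\beta H+O(K)}v^{n-3}.$$
For $K\ge11$ we have $n-3\ge d/12$. For small $\delta$, we have $\log(1/v)\ge H/(2d)$, and $H/d$ exceeds any prescribed constant. The probability is then at most $e^{-H/50}\le1/3$. This proves (12).

**The late force is nearly maximal.** Let $\xi=(1-2\beta)\delta$. We show that
$$M_t(\xi\eta t)\ge(1-\beta/4)\sigma\qquad\text{for }T/2\le t\le T. \tag{13}$$
Put $\ell=(G_P-\xi\sigma)-(G(\theta)-\xi\theta_0)$, which vanishes at the pushing vertices. We have $G_P-\xi\sigma\ge G_0+\gamma/2$ and $\psi(\Theta)+\xi\Theta=G_0-\beta\delta\Theta$. So (11) yields
$$\ell\ge\tfrac\gamma2p_N+\beta\delta\Theta\,p_D+c_1\min\{p_N,p_P\}+c_1p_D\mathbf 1\{p_D\le\tau/2\}. \tag{14}$$

By (4), the density of $\Gamma_{t,\xi\eta t}$ is proportional to $e^{-\eta t\ell}$ up to a factor $8$. There is a set of $\lambda$-measure at least $e^{-H}$ on which $\eta t\ell=O(H)$. In the finite model, take a pushing vertex. In the continuous model, contract $\Delta_K$ toward that vertex by the factor $d/(\eta T)$. Consequently,
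$$\Pr(\ell\ge u)\le e^{O(H)-\eta Tu/2}\quad(u\ge0),\qquad \mathbb E\ell=O(\tau\delta^2),\qquad \mathbb E\ell^2=O(\tau^2\delta^4).$$

Splitting at $p_D=\tau/2$ in (14) gives $p_D=O\big(\ell+\ell^2/(\beta^2\tau\delta^2)\big)$. Thus
$$\mathbb Ep_D=O(\tau\delta^2/\beta^2)\le\beta\sigma/8.$$
For small $\delta$ we have $\beta\delta\Theta\ge\gamma/2$, so $p_P<1/2$ implies $\ell\ge\gamma/4$. If instead $p_P\ge1/2$, then $p_N\le\ell/c_1$. Hence
$$\mathbb E(1-p_P)\le\mathbb Ep_D+O(\tau\delta^2)+e^{O(H)-H/(8\sqrt\beta)}\le\beta/8.$$
These two estimates prove (13).

**The trajectory.** Every force is at most $\sigma$. By (5), $\varphi_t,\tilde\varphi_t\le\delta$, and $X_t$ increases by at most $\eta\delta$ per round.

Let $t_1=\lfloor10\beta T\rfloor$ and $X^\circ=\eta\delta\lceil\beta T\rceil$. Then $X^\circ\ge\eta$, since $T\ge\delta^{-2}$. Let $t_0$ be the last time in $[\lceil\beta T\rceil,t_1]$ with $X_{t_0}\le X^\circ$; the left endpoint qualifies. For $t_0<t<t_1$, both forces in (5) are evaluated at nonnegative arguments. By (12) and monotonicity,
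$$\tilde\varphi_t,\ \varphi_{t+1}\le\tfrac23\delta+\tfrac13\delta\,a^{-(t-t_0)}.$$
Summing gives $X_{t_1}\le\eta\delta\,[7\beta T+O(1/(\eta\tau))]$. For $t_1\le t<T$ it follows that
$$X_t+\eta x_t\le\eta\delta\,\big[t-3\beta T+O(1/(\eta\tau))\big]\le\xi\eta(t+1).$$
Let $t_2=\lceil(1-\beta)T\rceil$. By (13) and monotonicity,
$$\varphi_{t+1}\ge\frac{\varphi_t+\eta(1-\beta/4)\sigma}a\qquad(t_2\le t<T).$$

To start this recursion, apply (2) at horizon $t_2$ with $\pi=r$. Together with (10), it gives
$$\log\cosh\varphi_{t_2}=\mathrm{KL}(r\|\pi_{t_2})\le2(E_{t_2}+2\gamma)/\tau=O(\delta^2/\sqrt\beta).$$
So $\varphi_{t_2}\ge-1$. For $(1-\beta/2)T\le t\le T$ we obtain
$$\varphi_t\ge(1-\beta/4)\delta-2a^{-(t-t_2)}\ge(1-\beta/4)\delta-4e^{-\beta/(4\delta^2)}.$$
For small $\delta$, this gives $x_t\ge(1-\beta/2)\delta$.

**The loss.** Every mixture $\pi$ of these policies has $\mathbb E_\pi y_0\ge(1-\beta/2)\delta$. Evaluating (3) at the dormant scenario gives
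$$g(\pi)\le\tfrac12-(1-\beta/2)\delta\Theta-\psi(\Theta)=\tfrac12-G_0-\beta\delta\Theta/2.$$
By (10), $V^\star-g(\pi)\ge\beta\delta/20-2\gamma\ge\beta\delta/40$. Taking $c\le\beta/40$ proves the first claim. The KL bound follows from (8) and Pinsker's inequality. ∎

### A.5 Proof of Theorem 5.1: a fixed slow instance

**The set.** Fix a large absolute constant $B$, and a small $u_*>0$ depending on $\tau$. For $n\ge1$, let $\epsilon_n=u_*B^{-n}$ and $u_n=(-1)^n\epsilon_n$. On $[-u_*,u_*]$, let $\Phi$ be the piecewise linear interpolant of $u^2/\tau$ at $0$, $\pm u_*$ and all the $u_n$. To the left of $-u_*$, continue $\Phi$ along the tangent of $u^2/\tau$ at $-u_*$. Then $\Phi$ is convex.

Put $F=\Phi-\psi$. On $[-u_*,u_*]$ we have $\Phi\ge u^2/\tau\ge2\psi$, so $\Phi/2\le F\le\Phi$ there. For small $u_*$, we have $\Phi(-4u_*)=7u_*^2/\tau<\psi(4u_*)$. Let $\Theta$ be the smallest number in $(u_*,4u_*)$ with $F(-\Theta)=0$. Then $F\ge0$ on $[-\Theta,u_*]$.

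Use the kernels $A_\theta$ with $\theta=(u,w)$ in the compact convex set
$$\mathcal U=\{(u,w):\ -\Theta\le u\le u_*,\ \ \psi(w)+\Phi(u)\le\psi(1/10)\}.$$
For small $u_*$, it lies in $\{\|\theta\|_1\le1/4\}$, and each vertical section has half-width at least $1/20$. The maximum of $G$ on the section at $u$ is $\psi(1/10)-F(u)$. By (3), $g(r)=\frac12-\psi(1/10)$, and the section at $-\Theta$ gives $g(\pi_t)\le g(r)-\Theta x_t$. It therefore suffices to prove $\limsup\sqrt t\,x_t>0$.

Integrate out $w$, using (4) and the fact that $\psi$ is convex and $1$-Lipschitz. For large $t$, the density of $u$ under $\Gamma_{t,X}$ is, up to absolute constant factors, proportional to
$$\exp\big(-\eta tF(u)-uX\big). \tag{15}$$

**The force alternates.** Let $t_n=\tau/(\eta\epsilon_n^2)$. We claim that there is $c_0\in(0,1]$ such that, for each fixed $c'\in(0,1]$ and all large $n$,
$$M_t(-c'/\epsilon_n)/u_n\ge c_0\qquad(t_n\le t\le3t_n). \tag{16}$$
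Write $z=u/u_n$. The region $u\le-u_*$ has weight at most $e^{-c'u_*/\epsilon_n}$ in (15), which is smaller than every power of $\epsilon_n$. On $|u|\le u_*$, the following bounds hold:

- Everywhere, $|uX|\le|z|$ and $\eta tF\ge z^2/2$.
- For $0\le z\le1$, $\eta tF\le3$.
- For $z\le-2/B$, $\eta tF\ge B|z|/4$. Indeed, that side has consecutive nodes at distances $\epsilon_n/B$ and $B\epsilon_n$, so $\Phi$ grows at rate at least $B\epsilon_n/\tau$ beyond the first.

In the variable $z$, the total weight is therefore bounded by an absolute constant. The first moment over $z\ge0$ is at least a positive absolute constant, and that over $z<0$ has magnitude $O(B^{-2})$. For large $B$ this proves (16). From here on, constants may depend on $\eta,\tau,u_*$ and $B$.

**An upper bound on $X_t$.** Take $X=t^{1/4}$ in (15). The weight within $1/t$ of $-\Theta$ is $\Omega(e^{\Theta X}/t)$, whereas the weight of $\{u\ge-\Theta/2\}$ is $O(e^{\Theta X/2})$. Thus $M_t(t^{1/4})<0$ for large $t$. While $X_t>(t+1)^{1/4}+\eta$, both forces in (5) are then negative, and the positive parts of $\varphi_t$ and $\tilde\varphi_t$ decay geometrically. During such a stretch, $X_t$ gains only $O(1)$. Hence $X_t\le t^{1/4}+O(1)$.

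**A downward excursion.** Fix a large odd $n$ and write $\epsilon=\epsilon_n$. Suppose $X_t\ge-c_0/\epsilon+\eta$ throughout $[t_n,3t_n]$. By (16), both forces are at most $-c_0\epsilon$ within this window. After $O(\log(1/\epsilon))$ rounds, $\tilde x_t\le-(1-o(1))c_0\epsilon/\tau$. Over the window, $X_t$ then falls by at least $(2-o(1))c_0/\epsilon$, from a value at most $o(1/\epsilon)$. This is a contradiction. So $X_{t'}\le-c_0/\epsilon+\eta$ for some $t'\in[t_n,3t_n]$.

**The return.** Suppose first that $X_t\le-c_0/(2\epsilon)$ throughout $[t',3t_{n+1}]$. Apply (16) at scale $n+1$ with $c'=c_0/(4B)$. Both forces are at least $c_0\epsilon_{n+1}$ within $[t_{n+1},3t_{n+1}]$, so $x_t=\Omega(\epsilon)$ at the end of that window.

Otherwise, $X_t$ crosses the band $[-3c_0/(4\epsilon),-c_0/(2\epsilon)]$ upward in $O(\epsilon^{-2})$ steps, each of size at most $\eta$. Then some $t\in[t_n,3t_{n+1}]$ has $X_t$ in the band and $\tilde x_t=\Omega(\epsilon)$.

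It remains to pass from this predictor to $x_{t+1}$. At this time, $\eta tF\ge z^2/2$ on $|u|\le u_*$, and $\eta tF\le3B^2$ for $0\le z\le1$. The region $u\le-u_*$ is again negligible. Hence $\mathbb Eu^2=O(\epsilon^2)$ under $\Gamma_{t,X_t}$, and $(u,|w|)\to(0,1/10)$ in probability as $n\to\infty$.

By (4), the likelihood ratio of $\Gamma_{t+1,X_t+\eta x_t}$ to $\Gamma_{t,X_t}$ is proportional to $\exp(\eta G-\eta x_tu+o(1))$. It is bounded and tends to $1$ in probability, hence in $L^2$. By Cauchy–Schwarz, the two forces in (5) differ by $o(\epsilon)$. Thus $\varphi_{t+1}=\tilde\varphi_t+o(\epsilon)$, and $x_{t+1}=\Omega(\epsilon)$.

In both cases, every large odd $n$ yields a time $t=\Theta(\epsilon_n^{-2})$ with $x_t=\Omega(\epsilon_n)$. ∎

## B Auxiliary Lemma

The following estimate refines Lemma C.3 of Anonymous (2027). It keeps the factor $a$ and one negative term, both of which are discarded there.

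**Lemma B.1 (One-step estimate).** *For every $\pi\in\Delta_m$ and every joint law $Y$ with $\mathrm{KL}(Y\|Q_0)<\infty$,*
$$\begin{aligned}\eta\big[L(\pi,\tilde Q_t)-L(\tilde\pi_t,Y)\big]\le{}&\mathrm{KL}(\pi\|\pi_t)-a\,\mathrm{KL}(\pi\|\pi_{t+1})\\&+\mathrm{KL}(Y\|Q_t)-\mathrm{KL}(Y\|Q_{t+1})-\tfrac34\mathrm{KL}(\tilde Q_t\|Q_t).\end{aligned}$$

*Proof.* For $u=(\pi,Y)$, write $\mathcal F(u)=(-s(Y),A(\cdot)^\top\pi)$ and $\mathcal R(u)=\tau\mathrm{KL}(\pi\|r)+\tau\Psi(Y)$. Let $D(u\|z)$ be the sum of the two players' KL divergences. The point $z^+=\mathrm{Prox}(z;z')$ minimizes
$$D(u\|z)+\eta\langle\mathcal F(z'),u\rangle+\eta\mathcal R(u).$$
More precisely, substituting (1) shows that this objective exceeds its minimum by
$$a\,\mathrm{KL}(\pi\|\pi^+)+\mathrm{KL}(\alpha_Y\|\alpha^+)+a\int\mathrm{KL}(\nu_Y\|\nu^+)\,d\alpha_Y$$
(Anonymous, 2027, Lemma C.2). By the chain rule, this excess is at least $D(u\|z^+)+\eta\tau\mathrm{KL}(\pi\|\pi^+)$.

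Apply this bound to the predictor with comparator $z_{t+1}$, and to the corrector with comparator $u$. Add the two inequalities and use
$$\langle\mathcal F(\tilde z_t),\tilde z_t-u\rangle+\mathcal R(\tilde z_t)-\mathcal R(u)=L(\pi,\tilde Q_t)-L(\tilde\pi_t,Y).$$
The left side of the lemma is then at most
$$\begin{aligned}&D(u\|z_t)-D(u\|z_{t+1})-\eta\tau\mathrm{KL}(\pi\|\pi_{t+1})\\&\quad-D(\tilde z_t\|z_t)-D(z_{t+1}\|\tilde z_t)+\eta\langle\mathcal F(\tilde z_t)-\mathcal F(z_t),\tilde z_t-z_{t+1}\rangle.\end{aligned}$$
All increments have total mass zero. In the last term we may therefore replace $A$ by $A-\frac12$, whose entries have magnitude at most $\frac12$. Let $\|\cdot\|^2$ be the sum of the two squared $\ell_1$ norms. Since $\eta\le1$, that term is at most
$$\tfrac12\|\tilde z_t-z_t\|\,\|\tilde z_t-z_{t+1}\|\le\tfrac18\|\tilde z_t-z_t\|^2+\tfrac12\|\tilde z_t-z_{t+1}\|^2\le\tfrac14D(\tilde z_t\|z_t)+D(z_{t+1}\|\tilde z_t),$$
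by Pinsker's inequality. The lemma follows because $D(\tilde z_t\|z_t)\ge\mathrm{KL}(\tilde Q_t\|Q_t)$. ∎
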